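# Tight Bounds on the Mixing Time of Structure MCMC and Order MCMC

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian structure learning usually relies on Markov chains that move between directed acyclic graphs (DAGs) or between orderings of the variables. Zhou and Chang (2023) proved that a different sampler, which moves between Markov equivalence classes, mixes in polynomial time for sparse Gaussian models on $p$ variables. They conjectured that classical structure MCMC does so under the same assumptions. We settle this conjecture. In terms of their sparsity parameter $d^*$, we show that the worst-case mixing time of both structure MCMC and order MCMC is $\exp((1+o(1))\,d^*\log d^*)$, up to polynomial factors. The conjecture is therefore true exactly when $d^*=O(\log p/\log\log p)$, and it fails for $d^*=\Theta(\log p)$, which the assumptions allow. We also prove that the posterior over DAGs concentrates on the true equivalence class in the entire range.

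## 1 Introduction

A posterior distribution over DAGs records how much a data set says about the structure that generated it. Beyond a few dozen variables, this posterior is usually explored by Markov chain Monte Carlo. The two classical samplers are *structure MCMC*, which adds, deletes or reverses one edge at a time (Madigan and York, 1995; Giudici and Castelo, 2003), and *order MCMC*, which walks on orderings of the variables (Friedman and Koller, 2003). Standard scores give the same value to Markov equivalent DAGs. However much data there is, each equivalence class is thus a plateau that these samplers must cross without guidance.

For variable selection, where there are no such plateaus, Yang et al. (2016) proved polynomial mixing under high-dimensional assumptions. Chang et al. (2024) analysed an order-based sampler in a model where equal error variances make the DAG identifiable. For score-equivalent models, Zhou and Chang (2023) removed the plateaus by sampling equivalence classes directly, and proved that their sampler mixes in time polynomial in the sample size $n$ and the dimension $p$. In Section 7.1 of their paper, they conjecture that structure MCMC is also rapidly mixing under their assumptions, and they leave open whether its target distribution is consistent. The obstacle they identify is to understand how the size of an equivalence class responds to a change of one edge. Bernstein and Tetali (2017) showed that a walk by edge reversals inside one class can take time exponential in the clique size. This does not decide the conjecture, whose assumptions only allow cliques of size $O(\log p)$.

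Here we determine the worst-case mixing time of both samplers under these assumptions. The upper bound starts from a structural fact: the sparsity parameter $d^*$ of Zhou and Chang is one less than the size of the largest connected component of the true graph. The plateaus then factor over the components, and the cost of crossing them is paid only once. The lower bound comes from a graph on $D$ vertices whose equivalence class grows by a factor $D^{(1-o(1))D}$ when one false edge is added. The edge can be removed from only a tiny fraction of the enlarged class. A sampler that starts there stays in a wrong model for a superpolynomial time, even though the posterior gives that model almost no mass.

### 1.1 Our Results

We observe $n$ independent samples from $N(0,\Sigma)$, with variables indexed by $V=\{1,\dots,p\}$ and $p\ge3$. We assume that $\Sigma$ is *faithful* to a DAG $G^*$, meaning that the partial correlation $\rho_{jk\mid S}$ vanishes if and only if $j$ and $k$ are d-separated given $S$ in $G^*$. Let $\rho_{\min}$ be the smallest nonzero value of $|\rho_{jk\mid S}|$ (or $1$ if there is none), and let $\kappa$ be the condition number of $\Sigma$.

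Let $\mathcal G$ be the set of DAGs on $V$ with in-degrees at most $d_{\rm in}\ge 1$ and out-degrees at most $d_{\rm out}$. The posterior on $\mathcal G$ is $\pi(G)\propto w(G)=e^{\psi(G)}$, where

$$\psi(G)=\sum_{j\in V}\psi_j(\mathrm{Pa}_G(j)),\qquad \psi_j(S)=-\frac{an}{2}\log \mathrm{RSS}_j(S)-\lambda|S|.$$

Here $\mathrm{RSS}_j(S)$ is the residual sum of squares from regressing variable $j$ on the variables in $S$, while $a\in(0,2]$ and the edge penalty $\lambda$ are hyperparameters. The empirical Bayes score of Zhou and Chang has this form. The posterior on orderings is $\nu(\sigma)\propto W(\sigma)$, where $W(\sigma)$ is the total weight of the DAGs in $\mathcal G$ that have $\sigma$ as a topological ordering. We study two lazy Metropolis–Hastings chains:

- *Structure MCMC* targets $\pi$. It proposes a uniformly random DAG in $\mathcal G$ among those obtained by adding, deleting or reversing one edge.
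- *Order MCMC* targets $\nu$. It proposes a uniformly random adjacent transposition.

For an ordering $\sigma$, the *minimal I-map* $G^*_\sigma$ has an edge $k\to j$ whenever $k$ precedes $j$ and is d-connected to $j$ in $G^*$ given the other predecessors of $j$. Let $d^*$ be the largest degree, counting parents and children, that occurs in any $G^*_\sigma$. We assume:

- **(A1)** $d^*\le\min\{d_{\rm in},d_{\rm out}\}$;
- **(A2)** $\lambda\ge 3\max\{a,1\}\,(d_{\rm in}+2)\log p$;
- **(A3)** $\rho_{\min}^2\ge 18\lambda/(an)$.

Up to the values of numerical constants, these follow from the assumptions of Zhou and Chang. In particular, (A3) follows from their beta-min condition for all orderings, since a squared partial correlation is a product of two regression coefficients. They also require that $\Sigma$ has bounded eigenvalues, that $d_{\rm in}\log p=o(n)$, that $d_{\rm in}$ exceeds a fixed multiple of $d^*$, and that $d_{\rm in}+d_{\rm out}=O(\log p)$. Our upper bounds on the relaxation time $t_{\rm rel}$ do not need these further conditions.

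**Theorem 1.** *Assume (A1)–(A3) and let $D=d^*+1$. With probability at least $1-5/p$:*

*(a) structure MCMC has $t_{\rm rel}\le 24\,p^2D^4\cdot D!$;*

*(b) order MCMC has $t_{\rm rel}\le 40\,p^5D^6\cdot D!$;*

*(c) the Markov equivalence class of $G^*$ has mass at least $1-2/p$ under $\pi$.*

*On the same event, both samplers have mixing time $t_{\rm mix}=O(np^2\log(4\kappa))\cdot t_{\rm rel}$.*

The factorial cannot be avoided.

**Theorem 2.** *Let $30\le D\le p$ and $2\le L\le (D-2)/3$ be integers. There are a DAG $G^*$ with $d^*=D-1$ and a faithful $\Sigma$, with eigenvalues in $[1/2,2]$ and $\rho_{\min}\ge D^{-8L}$, such that the following holds. Suppose that (A1) and (A2) hold and that $n\ge\lambda D^{17L}/a$, which implies (A3). Then, with probability at least $1-5/p$, both samplers have*

$$t_{\rm mix}\ge \frac{L^D}{D^{3L+7}}.$$

*For $L=\lceil D/\log^2D\rceil$, this bound is $D^{(1-o(1))D}$ and the required sample size is $(\lambda/a)\,e^{O(D/\log D)}$.*

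To refute the conjecture, take this value of $L$ and $D=\lfloor c\log p\rfloor$ for any $c>0$. Fix $a$, let $d_{\rm in}=d_{\rm out}$ be any large constant multiple of $D$, and let $\lambda$ be any large constant multiple of $d_{\rm in}\log p$. For $n=\lceil\lambda D^{17L}/a\rceil=p^{o(1)}$ we have $n\rho_{\min}^2/\lambda\to\infty$, and every nonzero regression coefficient has absolute value at least $\rho_{\min}/2$. All the conditions listed above therefore hold, whatever their constants. Yet the mixing time is at least $p^{(c-o(1))\log\log p}$. Together, the two theorems locate the threshold.

**Corollary 3.** *Let $d=d(p)\le p-1$, and consider all instances that satisfy (A1)–(A3) with $\kappa\le4$ and $d^*\le d$. The mixing time of either sampler is bounded on these instances, with high probability, by a polynomial in $n$ and $p$ if and only if $d=O(\log p/\log\log p)$.*

Section 2 collects definitions and known results. Section 3 proves parts (a) and (c) of Theorem 1, and Section 4 proves part (b). Section 5 proves Theorem 2, for a much wider family of samplers, and Corollary 3. Section 6 discusses consequences and open questions. Two Gaussian calculations are given in the appendix.

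## 2 Preliminaries

### 2.1 Graphs and Independence Maps

We identify a DAG with its set of directed edges, and write $j\perp k\mid S$ for d-separation in $G^*$. Two sets are d-separated if and only if all pairs of their elements are, and d-separation satisfies weak union and contraction (Pearl, 1988). We also use two standard criteria (Lauritzen, 1996). First, $u$ and $v$ are d-separated given $Z$ if and only if $Z$ separates them in the moral graph of the smallest ancestral set containing $\{u,v\}\cup Z$. Second, in a DAG without v-structures, d-separation is the same as separation in the skeleton.

A DAG $G$ is an *I-map* of $G^*$ if every d-separation of $G$ holds in $G^*$. Two DAGs are *Markov equivalent* if they have the same d-separations, and $\mathrm{MEC}(G)$ denotes the equivalence class of $G$. An edge $u\to v$ is *covered* if $\mathrm{Pa}(v)=\mathrm{Pa}(u)\cup\{u\}$. Reversing a covered edge gives an equivalent DAG.

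**Lemma 4.**

*(a) (Pearl, 1988) A DAG with topological ordering $\sigma$ is an I-map of $G^*$ if and only if it contains $G^*_\sigma$.*

*(b) (Verma and Pearl, 1990; Chickering, 1995) Two DAGs are Markov equivalent if and only if they have the same skeleton and v-structures. In that case, one can be turned into the other by covered edge reversals, reversing each edge at most once.*

*(c) (Chickering, 2002) If $G$ is an I-map of $G^*$, then there is a sequence of DAGs from $G^*$ to $G$ in which each step reverses a covered edge or adds an edge.*

Let $\mathcal M$ be the set of minimal I-maps. We note three consequences of Lemma 4.

- If $\sigma'$ is any topological ordering of $M=G^*_\sigma$, then $G^*_{\sigma'}=M$. Indeed, part (a) gives $G^*_{\sigma'}\subseteq M$. So $\sigma$ is a topological ordering of the I-map $G^*_{\sigma'}$, and part (a) gives the reverse inclusion.
- The skeleton of any I-map contains that of $G^*$. We call its other edges *false*. An I-map has no false edge exactly when it lies in $\mathrm{MEC}(G^*)$.
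- We have $\mathrm{MEC}(G^*)\subseteq\mathcal M$.

### 2.2 Markov Chains

The mixing time of a chain is the number of steps needed to come within total variation distance $1/4$ of stationarity from the worst start. The relaxation time is the inverse of the spectral gap. Call two DAGs *neighbours* if they differ by one addition, deletion or reversal, and two orderings neighbours if they differ by an adjacent transposition. For a distribution $\mu$ on either space, define

$$\mathcal E_\mu(f)=\sum_{\{s,s'\}\text{ neighbours}}\min\{\mu(s),\mu(s')\}\,(f(s)-f(s'))^2 .$$

The variational formula for the spectral gap gives the following bound.

**Lemma 5** (see Levin and Peres, 2017, Chapters 12 and 13). *Let $P$ be a lazy chain that is reversible with respect to $\mu$. Suppose that $\mu(s)P(s,s')\ge q\min\{\mu(s),\mu(s')\}$ for all neighbours, and that $\mathrm{Var}_\mu f\le K\mathcal E_\mu(f)$ for all $f$. Then $t_{\rm rel}\le K/q$ and $t_{\rm mix}\le\lceil t_{\rm rel}\log(4/\min_s\mu(s))\rceil$.*

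A DAG has fewer than $p^2$ neighbours, so we can take $q=1/(2p^2)$ for structure MCMC. For order MCMC we can take $q=1/(2p)$. Adding other proposals, such as exchanging one parent for another, only changes $q$.

We will also use the Efron–Stein inequality. Under a product measure, the variance of a function is at most the sum, over the coordinates, of its expected conditional variance given all other coordinates (Boucheron et al., 2013, Theorem 3.1).

### 2.3 Margins of the Score

The quantity $\mathrm{RSS}_j(S)$ is the ratio of the Gram determinants of $S\cup\{j\}$ and $S$. Hence $\psi$ is unchanged by covered edge reversals, and it is constant on equivalence classes. We say that the score has *margins* $(\tau,\tau')$ if, for all distinct $j,k$ and all $S\subseteq V\setminus\{j,k\}$ with $|S|<d_{\rm in}$,

$$\psi_j(S\cup\{k\})-\psi_j(S)\ \begin{cases}\le-\tau&\text{if } j\perp k\mid S,\\ \ge\tau'&\text{otherwise.}\end{cases}$$

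This is a quantitative form of the local consistency of Chickering (2002). The data enter our proofs only through the next lemma, which is proved in Appendix A.

**Lemma 6.** *Assume (A2) and (A3), and let $\ell=(d_{\rm in}+2)\log p$. With probability at least $1-5/p$, the score has margins*

$$\tau=\lambda-\frac{a\ell n}{n-d_{\rm in}}\ge\frac\lambda2,\qquad \tau'=\frac{an\rho_{\min}^2}{10}-\lambda\ge\frac\lambda2,$$

*and $\max_{\mathcal G}\psi-\min_{\mathcal G}\psi\le 2np^2\log(4\kappa)$.*

From now on we assume (A1)–(A3), put $D=d^*+1$, and work on this event. By (A1) and (A2),

$$e^{\lambda/2}\ge p^{3(D+1)/2}\qquad\text{and}\qquad (1+2e^{-\lambda/2})^{p^2}\le 2, \tag{1}$$

where the second bound uses $e^{\lambda/2}\ge p^{9/2}\ge4p^2$.

## 3 Structure MCMC

We will route every DAG to $G^*$ along a path on which the score never decreases. Paths that gain a fixed amount at each step are handled as in Yang et al. (2016), and the use of Lemma 4(c) to continue from a minimal I-map follows Solus et al. (2021) and Zhou and Chang (2023). The difficulty is that covered edge reversals gain nothing, so very many paths may merge on a plateau. We control this by showing that the plateaus that matter are products of small ones.

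**Lemma 7.** *The largest connected component of $G^*$ has exactly $d^*+1$ vertices.*

*Proof.* Vertices in different components are d-separated given any set, so no minimal I-map joins them. It remains to find, for each component $C$ with $|C|\ge2$, a minimal I-map with a vertex of degree $|C|-1$.

Let $Y$ be the set of sinks of $C$, let $N=C\setminus Y$, and fix $v\in Y$. The set $N\cup\{v\}$ is connected in the moral graph of $G^*[C]$. Indeed, take a path in the skeleton between two of its vertices. The two neighbours of any interior sink on this path are parents of that sink, so they are adjacent in the moral graph and the sink can be skipped. We can therefore list $N$ as $u_1,\dots,u_s$ so that each $u_i$ has a moral neighbour in $\{v,u_1,\dots,u_{i-1}\}$.

Order $C$ by listing $Y\setminus\{v\}$ first, then $v$, and then $u_s,\dots,u_1$. Each d-separation statement that decides an edge at $v$ involves all of $Y$, so it can be read from the moral graph of all of $C$. The vertex $u_i$ is joined to $v$ by a path through $u_1,\dots,u_{i-1}$, which all come after $u_i$. Each $y\in Y\setminus\{v\}$ has a parent in $N$, so it is joined to $v$ by a path through $N$, which comes after $v$. Hence $v$ is adjacent to every other vertex of $C$ in the minimal I-map. ∎

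Let $C_1,\dots,C_m$ be the components of $G^*$. Call an edge *crossing* if it joins two of them. Lemma 7 and (A1) give the following.

**Observation 8.** *Every DAG without crossing edges belongs to $\mathcal G$. Moreover, $\mathcal M=\mathcal M_1\times\dots\times\mathcal M_m$, where $\mathcal M_i$ is the set of minimal I-maps of $G^*[C_i]$ and $|\mathcal M_i|\le D!$. The posterior conditioned on $\mathcal M$ is a product measure.*

We now build the two parts of our paths.

**Lemma 9.** *Let $G\in\mathcal G$ have topological ordering $\sigma$. There is a path in $\mathcal G$ from $G$ to $G^*_\sigma$ that deletes each edge of $G\setminus G^*_\sigma$ once, adds each edge of $G^*_\sigma\setminus G$ once, and makes no other move. Each deletion raises $\psi$ by at least $\tau$, and each addition raises it by at least $\tau'$.*

*Proof.* First delete all crossing edges. Each deletion gains at least $\tau$. By Observation 8, the degree constraints play no further role.

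Now fix a vertex $j$. Let $U$ be its set of predecessors, $S$ its current parent set, and $S^*$ its parent set in $G^*_\sigma$. Since $G^*_\sigma$ is an I-map, $j\perp U\setminus S^*\mid S^*$.

Suppose $S^*\not\subseteq S$. We claim that some $k\in S^*\setminus S$ is d-connected to $j$ given $S$. Otherwise $j\perp S^*\setminus S\mid S$. Weak union gives $j\perp U\setminus(S\cup S^*)\mid S\cup S^*$, so contraction gives $j\perp U\setminus S\mid S$. By weak union again, $j\perp k\mid U\setminus\{k\}$ for every $k\in S^*\setminus S$, contrary to the definition of $S^*$. Adding the parent provided by the claim gains at least $\tau'$, and we repeat until $S\supseteq S^*$.

At this point every $k\in S\setminus S^*$ satisfies $j\perp k\mid S\setminus\{k\}$. We delete these parents one at a time, gaining at least $\tau$ each time. ∎

**Lemma 10.** *Let $C$ be a component and let $M$ be an I-map of $G^*[C]$. There is a path of I-maps from $M$ to $G^*[C]$ that consists of covered edge reversals and deletions, where each deletion raises the score by at least $\tau$. The path has at most $\binom D2$ consecutive reversals and at most $D^4$ steps.*

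*Proof.* Take the sequence from $G^*[C]$ to $M$ given by Lemma 4(c). All its members are I-maps. When an edge $k\to j$ is added, $k$ is not a descendant of $j$. So $k$ and $j$ are d-separated given the current parents of $j$, both in the current DAG and in $G^*$. The addition therefore lowers the score by at least $\tau$.

Reverse the sequence, and shorten each run of reversals using Lemma 4(b). There are at most $\binom D2$ deletions, so the length is at most $(\binom D2+1)^2\le D^4$. ∎

**Corollary 11.** *Let $G\in\mathcal G$ have topological ordering $\sigma$, and let $M=G^*_\sigma$. Then*

$$\psi(G)\le\psi(M)-\tau|G\setminus M|-\tau'|M\setminus G|,\qquad \psi(M)\le\psi(G^*)-\tau(|M|-|G^*|).$$

*The second inequality also holds for each component separately.*

*Proof of Theorem 1, parts (a) and (c).* Choose a topological ordering for each $G\in\mathcal G$, and let $M(G)$ be the corresponding minimal I-map. The DAG $G$ is determined by $M(G)$ and the set of ordered pairs $G\triangle M(G)$. By Corollary 11 and (1), every $M\in\mathcal M$ satisfies

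$$\sum_{G:\,M(G)=M}\pi(G)\le(1+e^{-\lambda/2})^{p^2}\pi(M)\le2\pi(M). \tag{2}$$

We start with part (c). A member of $\mathcal M_i$ that is not equivalent to $G^*[C_i]$ has a false edge, so its weight is at most $e^{-\lambda/2}$ times that of $G^*[C_i]$. By Observation 8, $\pi(\mathcal M)\le(1+D!\,e^{-\lambda/2})^p\,\pi(\mathrm{MEC}(G^*))$. Summing (2) over $M$ and using (1), we get

$$\pi(\mathrm{MEC}(G^*))\ge\exp\!\big(-(p^2+p\,D!)\,e^{-\lambda/2}\big)\ge1-2p^{-(D+1)/2}\ge1-2/p .$$

For part (a), fix $f:\mathcal G\to\mathbb R$, and let $\bar f$ be its posterior mean conditional on $\mathcal M$. By (2),

$$\mathrm{Var}_\pi f\le2\sum_{G\in\mathcal G}\pi(G)\big(f(G)-f(M(G))\big)^2+4\sum_{M\in\mathcal M}\pi(M)\big(f(M)-\bar f\big)^2. \tag{3}$$

Consider the first sum. Let $G=G_0,G_1,\dots,G_k=M(G)$ be the path of Lemma 9. The Cauchy–Schwarz inequality gives

$$\big(f(G)-f(M(G))\big)^2\le\sum_{i<k}2^{i+1}\big(f(G_i)-f(G_{i+1})\big)^2 .$$

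We have $|G\triangle G_i|=i$ and $\pi(G)\le e^{-i\lambda/2}\pi(G_i)$. Fix a pair of neighbours, and let $G^\circ$ be the one of smaller weight. Paths can use this pair only in the direction leaving $G^\circ$. Summing over the possible sets $G\triangle G^\circ$, the pair receives a total coefficient of at most

$$2(1+2e^{-\lambda/2})^{p^2}\pi(G^\circ)\le4\pi(G^\circ).$$

So the first sum in (3) is at most $4\mathcal E_\pi(f)$.

For the second sum, let $M^{(i)}$ be obtained from $M$ by replacing its part on $C_i$ by $G^*[C_i]$. Since $M^{(i)}$ does not depend on the $i$th coordinate of $M$, the Efron–Stein inequality gives

$$\sum_{M\in\mathcal M}\pi(M)\big(f(M)-\bar f\big)^2\le\sum_{i=1}^m\sum_{M\in\mathcal M}\pi(M)\big(f(M)-f(M^{(i)})\big)^2 .$$

Join $M$ to $M^{(i)}$ by the path of Lemma 10. Every DAG on this path has mass at least $\pi(M)$. By Cauchy–Schwarz, the term for $(i,M)$ is at most $D^4$ times the contribution of the path to $\mathcal E_\pi(f)$. Any step of the path determines $i$ and all coordinates of $M$ other than the $i$th, so a pair of neighbours lies on at most $D!$ of the paths. The second sum is thus at most $D^4D!\,\mathcal E_\pi(f)$.

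Altogether, $\mathrm{Var}_\pi f\le12D^4D!\,\mathcal E_\pi(f)$, and Lemma 5 gives the bound on $t_{\rm rel}$. The bound on $t_{\rm mix}$ follows from $|\mathcal G|\le2^{p^2}$ and the last statement of Lemma 6. ∎

## 4 Order MCMC

The weight of an ordering is essentially the weight of its minimal I-map. Indeed, Corollary 11 and (1) give

$$w(G^*_\sigma)\le W(\sigma)\le2\,w(G^*_\sigma). \tag{4}$$

We can therefore follow the same plan, once the paths of Lemma 10 have been translated into adjacent transpositions.

**Lemma 12.** *Let $C$ be a component and let $\sigma^*$ be a topological ordering of $G^*[C]$. Every ordering of $C$ can be turned into $\sigma^*$ by at most $D^6$ adjacent transpositions, none of which lowers the score of the minimal I-map.*

*Proof.* Put $b=\binom D2$. Any two topological orderings of a DAG on $C$ are joined by at most $b$ adjacent transpositions that pass only through topological orderings. To see this, repeatedly swap two consecutive vertices whose order disagrees with the target. If the DAG is a minimal I-map, these steps do not change the minimal I-map.

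We proceed in phases. At the start of a phase, take the path of Lemma 10 from the current minimal I-map, and imitate its initial run of reversals as follows. To reverse a covered edge $u\to v$, move to a topological ordering that starts with the proper ancestors of $u$, followed by $u$ and $v$. Then swap $u$ and $v$. The new ordering $\sigma'$ is topological for the reversed DAG $M'$, so $G^*_{\sigma'}\subseteq M'$. If equality holds, the score is unchanged and we continue. Otherwise $G^*_{\sigma'}$ has fewer edges than $M'$ and, by Lemma 9, a higher score. In this case we start a new phase.

If the run is followed by a deletion, its last DAG is not a minimal I-map, so the phase ends during the run. Hence a run that is completed without starting a new phase ends at $G^*[C]$, and at most $b$ further steps reach $\sigma^*$. There are at most $b+1$ phases, each with at most $b$ reversals. The total length is at most $b(b+1)^2+b\le D^6$. ∎

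*Proof of Theorem 1, part (b).* Let $\nu_0(\sigma)\propto w(G^*_\sigma)$. By (4), $\nu/\nu_0$ takes values in $[1/2,2]$. Encode $\sigma$ by its restrictions $\sigma_1,\dots,\sigma_m$ to the components, together with the word $\omega$ that lists the component at each position. Under $\nu_0$ these $m+1$ coordinates are independent, and $\omega$ is uniform. We bound the terms in the Efron–Stein inequality.

The Laplacian of the adjacent transposition graph on permutations of $p$ elements has spectral gap $2-2\cos(\pi/p)\ge1/p^2$ (Bacher, 1994). The resulting variance bound applies in particular to functions that depend on a permutation only through its word. Swapping two different adjacent letters of $\omega$, with all $\sigma_i$ fixed, is an adjacent transposition of $\sigma$ that preserves $\nu_0$. So the term for $\omega$ is at most $p^2\mathcal E_{\nu_0}(f)$.

For the other terms, we argue as for the second sum in (3), using the paths of Lemma 12 with any loops erased. Their total is at most

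$$D^6D!\sum_{\{\sigma,\sigma'\}}\min\{\nu_0(\sigma),\nu_0(\sigma')\}\,(f(\sigma)-f(\sigma'))^2 .$$

Here $\sigma$ and $\sigma'$ differ by exchanging two vertices of one component, with no other vertex of that component between them.

If these vertices are at positions $s<s'$, we perform the exchange by moving the second one left to position $s$ and then the first one right to position $s'$. This takes fewer than $2p$ adjacent transpositions, and every ordering on the way has the same mass as $\sigma$ or as $\sigma'$. A step of this route, together with its direction, its index and the positions $s,s'$, determines $\{\sigma,\sigma'\}$. So each pair of neighbours is used at most $2p^3$ times, and the last sum is at most $4p^4\mathcal E_{\nu_0}(f)$.

We conclude that

$$\mathrm{Var}_\nu f\le2\,\mathrm{Var}_{\nu_0}f\le10\,p^4D^6D!\,\mathcal E_{\nu_0}(f)\le20\,p^4D^6D!\,\mathcal E_\nu(f).$$

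Lemma 5 gives the bound on $t_{\rm rel}$. The bound on $t_{\rm mix}$ follows from (4) and the last statement of Lemma 6. ∎

## 5 Entropic Traps

In a DAG without v-structures, a clique that comes first can be ordered arbitrarily. This fact underlies the counting algorithm of Wienöbst et al. (2023). We construct a true graph in which the v-structures at two sources force a large clique to be listed in many small, consecutive groups. One false edge between the sources removes all these v-structures and frees the clique. To delete the edge again, a sampler must sort the clique back into its groups by chance.

**Definition 13.** Let $D$ and $L$ be as in Theorem 2. Partition a set $C$ of $D$ vertices into *layers* $\Lambda_0=\{x,y\},\Lambda_1,\dots,\Lambda_L$, where the sizes of $\Lambda_1,\dots,\Lambda_L$ differ by at most one. In each layer choose a set $B_i$ of two vertices, and put $A_i=\Lambda_i\setminus B_i$ and $A=A_1\cup\dots\cup A_L$. An ordering is *sorted* if it lists the layers in increasing order.

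- The undirected graph $H$ joins distinct vertices $u\in\Lambda_i$ and $v\in\Lambda_j$, where $i\le j$, if $j\le i+1$ or $u\in A_i$.
- The DAG $G'$ orients $H$ along a fixed sorted ordering.
- The true DAG $G^*$ is $G'$ without the edge between $x$ and $y$.

The other $p-D$ vertices are isolated in all three graphs. The *trap* is $T=\mathrm{MEC}(G')$.

By Lemma 7, $d^*=D-1$. With $\Lambda_{L+1}=\emptyset$, each set $K_i=A_1\cup\dots\cup A_{i-1}\cup\Lambda_i\cup\Lambda_{i+1}$ is a clique of $H$. The parents in $G'$ of a vertex of $\Lambda_{i+1}$ lie in $K_i$, so $G'$ has no v-structures. Hence $T$ consists of all acyclic orientations of $H$ without v-structures. They are I-maps of $G^*$ with the single false edge $xy$.

**Lemma 14.** *We have $x\perp y\mid\emptyset$. For every other choice of distinct $u,v\in C$ and $Z\subseteq C\setminus\{u,v\}$, we have $u\perp v\mid Z$ if and only if $Z$ separates $u$ and $v$ in $H$.*

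*Proof.* The vertices $x$ and $y$ are distinct sources of $G^*$, which gives the first claim. In every other case, $\{u,v\}\cup Z$ contains a vertex outside $\Lambda_0$. Its smallest ancestral superset is then the same in $G^*$ and $G'$, and contains a common child of $x$ and $y$. The two moral graphs on this set therefore agree. So the statement holds in $G^*$ if and only if it holds in $G'$, which has no v-structures. ∎

The next lemma shows that every way out of the trap is either sorted or expensive.

**Lemma 15.** *Let $G$ be an I-map of $G^*$ with at most one false edge. Then either $G\in T$, or every topological ordering of $G$ is sorted on $C$.*

*Proof.* Suppose $G$ has a topological ordering $\sigma$ that is not sorted on $C$. Recall that $G\supseteq G^*_\sigma$, and that $G^*_\sigma$ depends only on the restriction of $\sigma$ to $C$.

First suppose that $x$ and $y$ are the first two vertices of $C$. Let $u\in\Lambda_j$ be the first vertex that precedes some vertex of a lower layer. Let $i<j$ be the lowest layer with a vertex $z$ after $u$, and note that $i\ge1$. By the choice of $i$, all of $\Lambda_{i-1}$ precedes $u$. By the choice of $u$, all of $\Lambda_{i+1},\dots,\Lambda_{j-1}$ comes after $u$. Pick a vertex $z_h$ in each of these layers. For each $b\in B_{i-1}$, the path $b,z,z_{i+1},\dots,z_{j-1},u$ in $H$ has all its interior vertices after $u$. By Lemma 14, $b\to u$ is an edge of $G^*_\sigma$. Since $j\ge(i-1)+2$, this edge is false. So $G$ has two false edges, a contradiction.

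Hence some other vertex of $C$ precedes the later of $x$ and $y$. By Lemma 14, $x$ and $y$ are adjacent in $G^*_\sigma$, so $G$ has skeleton $H$. If $G$ had a v-structure $u\to z\leftarrow v$, then $u$ and $v$ would be d-separated in $G$ by the parents of the later one, a set that does not contain $z$. Since $G$ is an I-map, Lemma 14 would make this set separate $u$ and $v$ in $H$, although $u,z,v$ is a path. So $G\in T$. ∎

Let $N$ be the number of sorted orderings of $C$.

**Lemma 16.** *We have $|T|\ge|A|!$, and at least $|A|!$ orderings of $C$ have their minimal I-map in $T$. Moreover,*

$$\frac{|A|!}{N}\ge\frac{L^{D-2}}{2D^{3L}}.$$

*Proof.* List $A$ in any order, followed by $B_L,\dots,B_0$, and orient $H$ accordingly. The parents of a vertex of $A$ lie in the clique $A$, and those of a vertex of $B_i$ lie in the clique $K_i$. So we obtain $|A|!$ different members of $T$. Each contains the minimal I-map of its ordering, and equals it because that I-map joins $x$ and $y$ by Lemma 14.

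We have $N=2\prod_{i=1}^L|\Lambda_i|!$. The multinomial expansion of $L^{D-2}$ has at most $D^L$ terms, and the balanced term $(D-2)!/\prod_{i=1}^L|\Lambda_i|!$ is the largest. Hence $(D-2)!/N\ge L^{D-2}/(2D^L)$. Finally, $|A|=D-2-2L$, so $|A|!\ge(D-2)!/D^{2L}$. ∎

We also need a covariance matrix for $G^*$ whose partial correlations are not too small. It is constructed in Appendix B.

**Lemma 17.** *There is a matrix $\Sigma$ faithful to $G^*$ with eigenvalues in $[1/2,2]$ and $\rho_{\min}\ge D^{-8L}$.*

Our lower bound does not depend on the details of the proposal. Let $r\ge1$. Call a chain on $\mathcal G$ *$r$-local* if each transition either stays in the current equivalence class or changes at most $r$ parent sets. Call a chain on orderings *$r$-local* if consecutive orderings agree after at most $r$ vertices are removed. Structure MCMC is 2-local. It remains so if we add parent swaps, the reversal move of Grzegorczyk and Husmeier (2008), or steps that resample uniformly within the equivalence class. Order MCMC is 1-local. For chains on orderings, the trap is $T_{\rm ord}=\{\sigma:G^*_\sigma\in T\}$.

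**Proposition 18.** *Let $\Sigma$ be as in Lemma 17, let the parameters be as in Theorem 2, and assume the event of Lemma 6. Consider an $r$-local chain with stationary distribution $\pi$ or $\nu$, started from this distribution conditioned on the trap. The probability that it leaves the trap within $t$ steps is at most $t\,D^{3L+2r+2}/L^D$.*

*Proof.* We first record what the margins give. Since $an\rho_{\min}^2\ge\lambda D^L\ge30\lambda$, we have $\tau'\ge2\lambda\ge2\tau$. Since $n\ge3\ell D^{17L}\ge(2D+3)d_{\rm in}$, we also have

$$2\tau-\lambda\ge\lambda-a\ell\,\frac{2D+3}{D+1}\ge\frac{\ell D}{D+1}\ge D\log p .$$

Adding a regressor cannot increase a residual sum of squares, so $w(G')\ge e^{-\lambda}w(G^*)$. Therefore

$$e^{-2\tau}w(G^*)\le p^{-D}w(G'). \tag{5}$$

Let $\Phi$ be the probability that the stationary chain leaves the trap in one step, conditional on being in it. A union bound over the steps of the stationary chain shows that the probability in the statement is at most $t\Phi$. We will show that $\Phi\le4D^{2r}N/|A|!$ in both cases. Lemma 16 and $8L^2\le D^2$ then finish the proof.

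*Chains on DAGs.* Let $\mathcal R$ be the set of DAGs in $\mathcal G$ that are not I-maps or have at least two false edges. For $G\in\mathcal R$, put $F=G\triangle M(G)$. If $G$ is not an I-map, it misses an edge of $M(G)$. In either case, Corollary 11 and $\tau'\ge2\tau$ give $w(G)\le e^{-\tau\max\{2,|F|\}}w(G^*)$. There are at most $D!$ choices of $M(G)$ and at most $p^{2k}$ sets $F$ of size $k$. Using $p^2e^{-\tau}\le1/2$, then (5), and then $p\ge D\ge30$, we get

$$w(\mathcal R)\le3p^4D!\,e^{-2\tau}w(G^*)\le3D^4\frac{D!}{D^D}\,w(G')\le w(G').$$

By stationarity, the probability flow from $T$ into $\mathcal R$ is at most $\pi(\mathcal R)\le\pi(G')$.

Every other transition out of $T$ leads from some $G\in T$ to an I-map $\tilde G$ with a topological ordering that is sorted on $C$, by Lemma 15. The parent sets of $G$ and $\tilde G$ agree outside a set $J$ of at most $r$ vertices. So every edge of the skeleton of $G^*$ with an endpoint outside $J$ is oriented in $G$ along this sorted ordering. It follows that $G$ is determined by a sorted ordering, an ordered list of the vertices of $J\cap C$, and the direction of $xy$. There are at most $2(D+1)^rN$ such DAGs, each of mass $\pi(G')$. Hence

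$$\Phi\le\frac{2(D+1)^rN+1}{|T|}\le\frac{4D^{2r}N}{|A|!}.$$

*Chains on orderings.* Each ordering of $C$ extends to $p!/D!$ orderings of $V$, so we measure weights in units of $(p!/D!)\,w(G')$. By (4) and Lemma 16, $T_{\rm ord}$ has weight at least $|A|!$. By Lemma 15, an ordering outside $T_{\rm ord}$ is either sorted on $C$ or has a minimal I-map with at least two false edges. By (4), (5) and Corollary 11, orderings of the second kind have total weight at most $2D!\,p^{-D}\le2$.

An ordering of $C$ that can reach a sorted one in a single step arises from it by removing and reinserting at most $r$ vertices. There are at most $D^{2r}N$ such orderings, and by (4) their extensions in $T_{\rm ord}$ have total weight at most $2D^{2r}N$. Hence $\Phi\le(2D^{2r}N+2)/|A|!\le4D^{2r}N/|A|!$. ∎

*Proof of Theorem 2.* Both traps have stationary mass at most $1/2$. For $T$, this follows from Theorem 1(c). For $T_{\rm ord}$, comparison with the at least $p!/D!$ topological orderings of $G^*$ gives $\nu(T_{\rm ord})\le2D!\,e^{-\tau}\le1/2$.

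Both samplers are 2-local. By Proposition 18, after any $t\le L^D/D^{3L+7}$ steps they are still in the trap with probability at least $1-1/D$. Their distance from stationarity then exceeds $1/4$, and by convexity the same holds for some deterministic start.

For $L=\lceil D/\log^2D\rceil$, the logarithm of the bound is $D\log D-O(D\log\log D)$, and $D^{17L}=e^{O(D/\log D)}$. ∎

*Proof of Corollary 3.* If $d=O(\log p/\log\log p)$, then $(d+1)!=p^{O(1)}$ and Theorem 1 applies. Otherwise, $D=d+1$ satisfies $D\log D/\log p\to\infty$ along a subsequence. Apply Theorem 2 with $L=\lceil D/\log^2D\rceil$, $a=1$, $d_{\rm in}=d_{\rm out}=d$, and the smallest admissible $\lambda$ and $n$. Then $\log(np)=O(D+\log p)=o(D\log D)$, whereas $\log t_{\rm mix}\ge(1-o(1))D\log D$. ∎

## 6 Discussion

Our results separate samplers on equivalence classes from local samplers on DAGs and orderings. When $d^*=\Theta(\log p)$, the sampler of Zhou and Chang (2023) mixes in polynomial time, while the classical samplers can need time $p^{\Theta(\log\log p)}$ on the same data. Faster movement within equivalence classes does not help, since Proposition 18 allows arbitrary steps of this kind. What matters is the fraction of a class from which a false edge can be deleted. Without degree constraints, Theorem 2 with $D=p$ and $L=4$ gives a mixing time of at least $4^p/p^{O(1)}$ with polynomially many samples. This is slower than exact sampling, which takes time $3^pp^{O(1)}$ (Talvitie et al., 2019).

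The construction also has a statistical consequence. By Lemma 15, the true class has at most $N$ members, so $\pi(T)/\pi(\mathrm{MEC}(G^*))\ge e^{-\lambda}|A|!/N$ for every data set. If (A2) is dropped, the posterior over DAGs therefore cannot concentrate on the true class in this example unless $\lambda\ge(1-o(1))D\log D$, however large the sample is.

Two limitations remain. First, Lemma 7 shows that assumption (A1) confines the true graph to small components whenever the degree bounds are small. It would be valuable to find conditions for rapid mixing that admit large connected graphs. Second, our lower bound uses a worst-case start and a dense component. We do not know whether it persists when the chain starts from the empty graph, or when $d^*=\Theta(\log p)$ but $G^*$ itself has bounded degree.

## A Proofs for the Gaussian Score

Write $\chi_s$ for the norm of a standard Gaussian vector in $\mathbb R^s$. Its mean lies in $[\sqrt{s-1},\sqrt s]$. By Gaussian concentration (Boucheron et al., 2013, Theorem 5.6), each of the inequalities

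$$\chi_s\ge\sqrt{s-1}-\sqrt{2\ell},\qquad\chi_s\le\sqrt s+\sqrt{2\ell} \tag{6}$$

fails with probability at most $e^{-\ell}$.

**Lemma 6 (restated).** *Assume (A2) and (A3), and let $\ell=(d_{\rm in}+2)\log p$. With probability at least $1-5/p$, the score has margins $\tau=\lambda-a\ell n/(n-d_{\rm in})\ge\lambda/2$ and $\tau'=an\rho_{\min}^2/10-\lambda\ge\lambda/2$, and $\max_{\mathcal G}\psi-\min_{\mathcal G}\psi\le2np^2\log(4\kappa)$.*

*Proof.* The assumptions give $1\ge\rho_{\min}^2\ge54\ell/n$, and $\ell\ge d_{\rm in}+2$. Hence $n-d_{\rm in}-1\ge53n/54$. It follows that $\tau\ge\lambda-\frac{54}{53}\cdot\frac\lambda3\ge\lambda/2$. Also $\tau'\ge0.8\lambda$ by (A3).

Fix $j,k,S$ with $|S|<d_{\rm in}$, and put $s=n-|S|$ and $\rho=\rho_{jk\mid S}$. Condition on the data columns in $S$, and project columns $j$ and $k$ onto their orthogonal complement. In an orthonormal basis, the projections form $s$ independent centred Gaussian pairs with correlation $\rho$. Decomposing the first projection along the second and orthogonally to it gives

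$$\psi_j(S\cup\{k\})-\psi_j(S)=\frac{an}2\log(1+g^2)-\lambda,\qquad g=\frac{\rho(1-\rho^2)^{-1/2}\chi_s+\xi}{\chi_{s-1}},$$

where $\chi_s$, $\chi_{s-1}$ and the standard Gaussian $\xi$ are independent.

Suppose $\rho=0$. Since $\Pr(\xi^2>c)\le e^{-c/2}$ for $c\ge0$, we have

$$\Pr(g^2>c)\le\mathbb E\,e^{-c\chi_{s-1}^2/2}=(1+c)^{-(s-1)/2}.$$

As $s-1\ge n-d_{\rm in}$, we get $\log(1+g^2)\le2\ell/(n-d_{\rm in})$ except with probability $e^{-\ell}$. This gives the margin $\tau$.

Suppose $\rho\ne0$, and put $\delta=\sqrt{2\ell/(s-1)}$. Then $\delta^2\le2\rho^2/53$, so $\delta\le|\rho|/5\le1/5$. Except with probability $3e^{-\ell}$, we have the lower bound in (6) for $\chi_s$, the upper bound for $\chi_{s-1}$, and $\xi\,\mathrm{sign}(\rho)\ge-\sqrt{2\ell}$. In that case

$$|g|\ge\frac{|\rho|(1-\delta)-\delta}{1+\delta}\ge\frac{|\rho|}2,\qquad\text{so}\qquad\log(1+g^2)\ge\frac{\rho^2}{4+\rho^2}\ge\frac{\rho^2}5 .$$

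This gives the margin $\tau'$. There are at most $p^{d_{\rm in}+1}=e^\ell/p$ triples $(j,k,S)$, so both margins hold with probability at least $1-3/p$.

Finally, $\mathrm{RSS}_j(S)$ is distributed as $\chi^2_{n-|S|}$ times a conditional variance, which lies between the extreme eigenvalues of $\Sigma$. There are at most $e^\ell/p$ pairs $(j,S)$ with $|S|\le d_{\rm in}$. By (6), with probability at least $1-2/p$ all the corresponding variables $\chi_{n-|S|}$ lie in $[0.7\sqrt n,1.2\sqrt n]$. Any two residual sums of squares then differ by a factor of at most $4\kappa$. Since $a\le2$ and $\lambda\le n/9$, the range of $\psi$ is at most $np\log(4\kappa)+\lambda p^2\le2np^2\log(4\kappa)$. ∎

## B Proofs for Entropic Traps

**Lemma 17 (restated).** *There is a matrix $\Sigma$ faithful to $G^*$ with eigenvalues in $[1/2,2]$ and $\rho_{\min}\ge D^{-8L}$.*

*Proof.* Let the variables outside $C$ be independent standard Gaussians. It suffices to define the precision matrix $\Theta$ on $C$.

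Put $\varepsilon=D^{-2}$, and let $Q$ be the adjacency matrix of the skeleton of $G^*[C]$. For $I\subseteq C\setminus\Lambda_0$, let $\theta_I$ be the sum of $\varepsilon^{\text{length}}$ over all walks from $x$ to $y$ in this skeleton whose interior vertices lie in $I$. Equivalently,

$$\theta_I=\varepsilon^2\,\mathbf 1^\top(\mathrm{Id}-\varepsilon Q_{II})^{-1}\mathbf 1,$$

where $\mathbf 1$ is the indicator vector of $\Lambda_1\cap I$. Put $\theta=\theta_{C\setminus\Lambda_0}$, so that $\theta\le2\varepsilon^2D$, and define

$$\Theta=\mathrm{Id}-\varepsilon Q+\theta\,(e_x+e_y)(e_x+e_y)^\top .$$

Then $\|\Theta-\mathrm{Id}\|\le\varepsilon D+2\theta\le2/D$, which gives the eigenvalue bounds.

Fix distinct $u,v\in C$ and $Z\subseteq C\setminus\{u,v\}$, and put $U=C\setminus Z$. The conditional covariance matrix of $X_U$ given $X_Z$ is $\Gamma=(\Theta_{UU})^{-1}$, and its diagonal entries are at most $2$. We compare $\rho_{uv\mid Z}$ with the criterion of Lemma 14.

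**Case 1:** $\{u,v\}=\{x,y\}$. Put $I=U\setminus\Lambda_0$. Taking a Schur complement, the conditional precision matrix of $(X_x,X_y)$ is the identity plus $\theta-\theta_I$ times the all-ones matrix. Hence

$$|\rho_{xy\mid Z}|=\frac{\theta-\theta_I}{1+\theta-\theta_I}.$$

This vanishes if $Z=\emptyset$. Otherwise, pick $z\in Z$ and $c\in A_1$; the latter exists because $|\Lambda_1|\ge3$. Take the walk $x,z,y$ if $z\in\Lambda_1$, and the walk $x,c,z,c,y$ if not. This walk contributes to $\theta$ but not to $\theta_I$. So $\theta-\theta_I\ge\varepsilon^4$ and $|\rho_{xy\mid Z}|\ge\varepsilon^4/2\ge D^{-8L}$.

**Case 2:** $\{u,v\}\ne\{x,y\}$. The off-diagonal entries of $\Theta$ are supported on $H$, so $\Gamma_{uv}=0$ if $Z$ separates $u$ and $v$ in $H$. Otherwise, take a shortest path from $u$ to $v$ in $H[U]$. It has at most two vertices in each of the cliques $\Lambda_0,\dots,\Lambda_L$, so its length is at most $2L+1$.

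Suppose first that $U$ contains at most one of $x$ and $y$. Then $\mathrm{Id}-\Theta_{UU}/2$ has norm less than one, its entries are nonnegative, and they equal $\varepsilon/2$ on the edges of $H[U]$. Therefore

$$\Gamma_{uv}=\frac12\sum_{k\ge0}\big[(\mathrm{Id}-\Theta_{UU}/2)^k\big]_{uv}\ge\frac12\Big(\frac\varepsilon2\Big)^{2L+1}.$$

If $U$ contains both $x$ and $y$, pass to the coordinates $(X_x\pm X_y)/\sqrt2$. The difference is independent of all other coordinates. The sum has diagonal precision entry $1+2\theta$, entries $-\sqrt2\,\varepsilon$ towards $\Lambda_1\cap U$, and no other nonzero entries. So the same series bound applies to the graph in which $x$ and $y$ are merged. Returning to the original coordinates loses at most a factor $\sqrt2$, which happens when $u$ or $v$ lies in $\Lambda_0$.

In both situations,

$$|\rho_{uv\mid Z}|\ge\frac{\Gamma_{uv}}2\ge\frac{(\varepsilon/2)^{2L+1}}{4\sqrt2}\ge D^{-6L-4}\ge D^{-8L}.$$

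Thus the partial correlations vanish exactly at the d-separations of $G^*$, and all others have absolute value at least $D^{-8L}$. ∎
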